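# Memory as a Substitute for Accident Detection in V2V Warning Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In equilibrium models of vehicle-to-vehicle (V2V) warnings, the system influences drivers by reporting accidents that it has detected. We ask what it can achieve by remembering its own warnings. We read the corrected model of Liu, Brown and Paarporn as the steady state of a Markov chain, in which identical drivers see at most the current message. We determine the least equilibrium accident probability over all broadcast policies, and show that one bit of memory attains it. If careful driving is a best response to universal recklessness, a system that detects nothing comes within a sharp factor of $9/8$ of one that detects perfectly. This gain relies on equilibrium selection. However, on the same roads, any informative detector allows a finite-memory policy to secure the factor $9/8+\varepsilon$ in every equilibrium.

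## 1. Introduction

A V2V warning is useful only if it tells drivers something about the road. The obvious source of such information is a detector, but there is a second source. Warnings change how people drive, and driving changes the risk that later drivers face. A system that remembers what it has displayed therefore knows something about the road even if it senses nothing.

Whether information improves a road system is an equilibrium question. In routing models descended from Wardrop (1952), extra information can harm those who receive it (Acemoglu et al., 2018). Bayesian persuasion (Kamenica and Gentzkow, 2011) treats disclosure as a design variable, and Zhu and Savla (2022) apply it to routing with partial participation.

Dynamic persuasion lets the state evolve exogenously (Ely, 2017) or in response to the receivers (Lingenbrink and Iyer, 2019). The nearest general framework is the no-history model of Iyer, Xu and Zu (2023), in which receivers use the stationary distribution as their prior. Their sender observes the state and selects her preferred outcome, and they prove that she needs no memory. This suggests that one step of memory should suffice for a sender who observes the state imperfectly. It does not say how much she loses, or what she can guarantee.

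The closest work concerns the hazard-warning game of Gould and Brown (2022, 2023). Liu, Brown and Paarporn (2026), henceforth LBP, correct its consistency equation and optimize the probability of displaying a detected accident. They show that the optimized accident probability is weakly decreasing in adoption, but that warnings help only under a restrictive condition. All of these policies are memoryless. Yet in LBP's correction, one accident generates a warning and the response determines the risk of subsequent accidents. Their equation thus describes the steady state of a Markov chain.

We ask how far memory can replace detection in this chain. To our knowledge, this question has not been considered. Call the road *risky* if careful driving is a best response when everyone is reckless. For identical drivers and broadcast messages, we prove the following.

- We compute the least equilibrium accident probability over all policies, for every accident function, adoption level and binary detector. An optimal policy remembers only whether it has just warned.
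- On risky roads, perfect detection improves on no detection by a factor of at most $9/8$, comparing best equilibria. If V2V drivers can read all past messages, the factor is $(1+\sqrt2)/2$. Both constants are sharp.
- For drivers who see only the current message, we determine what can be guaranteed in every equilibrium. On risky roads, no gain can be guaranteed without a detector, while any informative detector guarantees the optimum up to an arbitrarily small error.

Several ideas in the proofs are borrowed. Pooling events until the receiver is indifferent comes from Kamenica and Gentzkow (2011), and our convex bound is of the kind used by Gentzkow and Kamenica (2016). The detector-free outcome is a sunspot equilibrium (Cass and Shell, 1983; Azariadis and Guesnerie, 1986). The guarantee combines contagion (Rubinstein, 1989; Morris, Oyama and Takahashi, 2024) with a statistical review (Radner, 1985). It must overcome two obstacles specific to this game: non-V2V drivers cannot be addressed, and a noisy report need not make either action dominant.

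Section 2 gives the model and Section 3 the results. Section 4 contains the proofs. Sections 5 and 6 discuss the scope of the results and conclude.

## 2. Model

### 2.1 Model Setup

We keep the primitives of LBP. Drivers have total mass one, and a fraction $y\in[0,1]$ are V2V-equipped. A reckless driver pays $r>1$ if an accident is present, a careful driver pays $1$ if none is present, and all other costs are zero. A driver therefore prefers care when her belief in an accident exceeds
$$\tau:=\frac1{1+r}<\frac12,$$
and prefers recklessness when it is below $\tau$. A continuous, weakly increasing function $p:[0,1]\to[0,1]$ maps the reckless mass to the risk of a subsequent accident. The road is *risky* if $p(1)\ge\tau$.

The detector has detection probability $q=q(y)$, weakly increasing in $y$, and a constant false-positive probability $\varphi\le q$. LBP take $\varphi=0$. The detector is *blind* if $q=\varphi$, *informative* if $q>\varphi$, and *perfect* if $(q,\varphi)=(1,0)$.

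Let $D_t$ be the reckless mass in period $t\in\mathbb Z$. Each period has four stages, and every draw uses fresh randomness.

1. An accident occurs, written $A_t=1$, with probability $\pi_t:=p(D_{t-1})$. Otherwise $A_t=0$.
2. The detector output $O_t\in\{0,1\}$ equals $1$ with probability $q$ if $A_t=1$, and with probability $\varphi$ otherwise.
3. The system draws a memory state and a message $(K_t,M_t)$ from a kernel $\sigma(\cdot\mid K_{t-1},O_t)$. It broadcasts $M_t$ to the V2V drivers.
4. A new cohort drives, with $D_t=x_{\rm n}+x_{\rm v}(M_t)$. Here $x_{\rm n}\in[0,1-y]$ and $x_{\rm v}(\cdot)\in[0,y]$ are the reckless non-V2V and V2V masses.

The kernel $\sigma$ is the *policy*, and its memory and message spaces may be any standard Borel spaces. It is *finite* if both spaces are finite, *memoryless* if there is one memory state, and *one-bit* if $K_t=M_t\in\{0,1\}$. In the last case we write $W_t$ for the message and call $W_t=1$ a warning.

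### 2.2 Equilibrium Definition

Drivers know the policy but not the history. An *equilibrium* consists of a profile $x=(x_{\rm n},x_{\rm v})$ and a stationary process following stages 1–4, such that drivers best respond to the beliefs
$$P:=\Pr(A_t=1),\qquad \zeta_t:=\Pr(A_t=1\mid M_t).$$
That is, $x_{\rm n}=1-y$ if $P<\tau$, and $x_{\rm n}=0$ if $P>\tau$. Almost surely, $x_{\rm v}(M_t)=y$ if $\zeta_t<\tau$, and $x_{\rm v}(M_t)=0$ if $\zeta_t>\tau$.

Every finite policy has an equilibrium. To see this, let $Q_x$ be the transition matrix of $(K_t,M_t)$ under $x$. Map a profile and a distribution $(x,\nu)$ to all pairs $(x',\nu Q_x)$ in which $x'$ best responds to one period started from $\nu$ under $x$. Best responses are determined by the signs of $\mathbb E[A_t-\tau]$ and $\mathbb E[\mathbf 1_{\{M_t=\mu\}}(A_t-\tau)]$, which are continuous in $(x,\nu)$. Kakutani's theorem gives a fixed point.

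### 2.3 Relation to the Corrected Model

Let $\varphi=0$, and consider the memoryless policy that displays each detected accident with probability $\beta$. Let $d_{\rm s}$ and $d_{\rm u}$ be the reckless masses with and without a warning. Stationarity gives
$$P=(1-\beta qP)\,p(d_{\rm u})+\beta qP\,p(d_{\rm s}),$$
which is LBP's corrected equation. The equilibrium conditions also coincide. When $p(0)\le\tau\le p(1)$, their Lemma 9 states that the minimum over $\beta$ is
$$P^{\rm LBP}=\min\Big\{\tau,\ \frac{p(1)}{1+q\,(p(1)-p(1-y))}\Big\}.$$

### 2.4 Notation

Let $P^*$ be the infimum of $P$ over all policies and their equilibria. The *guaranteed* accident probability is
$$P^{\rm g}:=\inf_{\sigma\text{ finite}}\ \sup_{\text{equilibria of }\sigma}P .$$
Subscripts "blind" and "perf" indicate the two extreme detectors. Under a constant message, $P<\tau$ forces $D_t=1$ and $P>\tau$ forces $D_t=0$. Every equilibrium then has accident probability
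$$P^0:=\operatorname{median}\{p(0),\tau,p(1)\}.$$

We write
$$a:=p(1-y),\qquad b:=p(1),\qquad m:=\frac{a(1-q)}{1-qa}.$$
We use $m$ only when $\varphi=0$ and $a<\tau$. It is the posterior from the prior $a$ when nothing is detected. For $\lambda,\pi\in[0,1]$, let
$$\psi_\lambda(\pi):=\big[\pi q(1-\lambda)-(1-\pi)\varphi\lambda\big]^++\big[\pi(1-q)(1-\lambda)-(1-\pi)(1-\varphi)\lambda\big]^+ .$$
This equals $\mathbb E(\xi-\lambda)^+$, where $\xi$ is the posterior that the detector produces from the prior $\pi$. It is convex and weakly increasing in $\pi$. It is at least $(\pi-\lambda)^+$, with equality for a blind detector.

## 3. Main Results

### 3.1 One Bit of Memory Attains the Optimum

**Theorem 1.** *If $a\ge\tau$, then $P^*=P^0$. If $a<\tau$, then*
$$P^*=b-(b-a)c^*,\qquad c^*:=\inf_{0\le\lambda<\tau}\frac{\psi_\lambda(b)}{\tau-\lambda+\psi_\lambda(b)-\psi_\lambda(a)}.\tag{1}$$
*In both cases an equilibrium of a one-bit policy attains $P^*$. Moreover, $P^*$ is weakly decreasing in $y$.*

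*If $\varphi=0$ and $a<\tau\le b$, then*
$$P^*=\frac{\tau b-am}{\tau+b-a-m}.\tag{2}$$
*In this case it is optimal to warn whenever an accident is detected or the previous period had no warning, and otherwise to stay silent with probability*
$$\frac{\tau-a}{b-a+qa(1-b)}.\tag{3}$$

This rule is never silent twice in a row. Silence makes drivers reckless, and their recklessness makes the next warning credible.

### 3.2 On Risky Roads, Detection Is Worth at Most a Factor of 9/8

**Theorem 2.** *On a risky road, for every adoption level and detector,*
$$P^*_{\rm perf}\le P^*\le P^*_{\rm blind}\le\tfrac98\,P^*_{\rm perf}.$$
*The last inequality is an equality exactly when $b=\tau=2a$.*

*If in addition $a<\tau$ and $\varphi=0$, then $P^*_{\rm blind}<P^{\rm LBP}$ for every $q$, and every equilibrium of every memoryless policy has $P\ge\tau/(1+\sqrt q)$.*

The factor $9/8$ is attained, for example, by $y=1$ and $p(z)=\tau(1+z)/2$. The last assertion shows that memory is essential. Without it, the gain over $P^0=\tau$ vanishes as $q\to0$, even if the system may warn without a detection.

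Table 1 evaluates the formulas on LBP's example.

*Table 1. Optimal accident probabilities for $r=3.35$, $p(z)=0.05+0.2\sqrt z$, $q(y)=0.9\sqrt y$ and $\varphi=0$. Here $P^0\approx0.230$.*

| $y$ | $P^{\rm LBP}$ | $P^*_{\rm blind}$ | $P^*$ | $P^*_{\rm perf}$ |
|---|---|---|---|---|
| 0.36 | 0.230 | 0.223 | 0.215 | 0.213 |
| 0.75 | 0.230 | 0.194 | 0.177 | 0.174 |
| 1 | 0.212 | 0.145 | 0.135 | 0.134 |

### 3.3 Guarantees in Every Equilibrium

Memory is informative because earlier cohorts obeyed. If everyone ignores a blind system, its messages carry no information and ignoring them is rational. The next result determines when the designer can exclude such outcomes.

**Theorem 3.** *If*
$$q>\varphi\qquad\text{and}\qquad rqb>\varphi(1-b),\tag{4}$$
*then $P^{\rm g}=P^*$. Otherwise $P^{\rm g}=P^0$.*

*In particular, on a risky road with any informative detector, for every $\varepsilon>0$ there is a finite policy all of whose equilibria satisfy $P\le(\frac98+\varepsilon)P^*_{\rm perf}$.*

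When $a<\tau\le b$, the guarantee therefore jumps as soon as the detector becomes informative. In LBP's example at full adoption, it is about $0.230$ for a blind detector and below $0.145$ for every informative one.

### 3.4 Drivers Who Remember

Memory can substitute for detection even when the past is not secret. Define $P^{\log}$ in the same way as $P^*$, but let V2V beliefs and actions depend on the whole log $(M_s)_{s\le t}$.

**Theorem 4.** *If $\varphi=0$ and $a<\tau\le b$, then*
$$P^{\log}=\min\Big\{\tau,\ \frac{a(\tau-m)+b(\tau-a)}{2\tau-a-m}\Big\}.\tag{5}$$
*On every risky road, $P^{\log}_{\rm blind}\le\frac{1+\sqrt2}{2}P^{\log}_{\rm perf}$, and this constant is attained.*

## 4. Proofs

The argument has three parts.

- We bound all policies from below and match the bound with a one-bit policy.
- We embed a nearly optimal one-bit policy in a finite policy whose equilibria are all nearly optimal.
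- We deduce Theorems 1–4.

Sections 4.1 and 4.2 assume $a<\tau$ and $a<b$. Let $\mathcal F_t$ be generated by all variables up to period $t$, and put $\xi_t:=\Pr(A_t=1\mid\mathcal F_{t-1},O_t)$. Given $(\mathcal F_{t-1},O_t)$, the message $M_t$ is independent of $A_t$. Hence every bounded function $z_t$ of the messages up to time $t$ satisfies
$$\mathbb E[z_tA_t]=\mathbb E[z_t\xi_t].\tag{6}$$

### 4.1 Optimal Policy Characterization

For $c\in[0,1]$, define $P_c:=ca+(1-c)b$ and
$$G(c,\lambda):=c\,\psi_\lambda(a)+(1-c)\psi_\lambda(b)-(\tau-\lambda)c,\qquad g(c):=\min_{\lambda\in[0,1]}G(c,\lambda).$$
The function $g$ is concave. Since $G\ge0$ for $\lambda\ge\tau$, definition (1) gives
$$g(c)\ge0\iff c\le c^*.\tag{7}$$
Taking $\lambda=0$ shows that $c^*\le b/(\tau+b-a)<1$.

We next define the one-bit *cutoff policy* $\sigma_c$. Let $W_0$ be Bernoulli with mean $c$. Let the risk in period $1$ be $a$ if $W_0=1$ and $b$ if $W_0=0$, and put $\xi=\Pr(A_1=1\mid W_0,O_1)$. The policy warns when $\xi>\lambda_c$, is silent when $\xi<\lambda_c$, and warns with a fixed probability when $\xi=\lambda_c$. The cutoff $\lambda_c\in[0,1]$ and this probability are chosen so that $\Pr(W_1=1)=c$.

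Suppose that non-V2V drivers are reckless and V2V drivers are careful exactly when warned. Repeating the rule then gives a stationary process with accident probability $P_c$. We call it the *obedient process*, and write $\mathbb E_c$ and $\Pr_c$ for its law.

**Proposition 5.** *The obedient process of $\sigma_{c^*}$ is an equilibrium, and $P^*=P_{c^*}<\tau$.*

We first prove the lower bound.

**Lemma 6.** *Every equilibrium with $P<\tau$ satisfies $P\ge P_{c^*}$.*

**Proof.** Since $P<\tau$, we have $x_{\rm n}=1-y$, so $\pi_t\in[a,b]$. Write $P=P_c$ and set
$$z_t:=\frac{b-p(D_t)}{b-a}\in[0,1].$$
This is a function of $M_t$ with mean $c$. If $z_t>0$, some V2V drivers are careful, so $\zeta_t\ge\tau$. Thus $\mathbb E[z_t(A_t-\tau)]\ge0$. For $0\le\lambda<\tau$, equation (6) gives
$$(\tau-\lambda)c\le\mathbb E[z_t(\xi_t-\lambda)]\le\mathbb E(\xi_t-\lambda)^+=\mathbb E\,\psi_\lambda(\pi_t)\le c\,\psi_\lambda(a)+(1-c)\psi_\lambda(b).\tag{8}$$
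The last step uses convexity and $\mathbb E\pi_t=P_c$. Hence $c\le c^*$. ∎

We next compute the incentive to obey a cutoff policy.

**Lemma 7.** *For every $c\in[0,1]$,*
$$\mathbb E_c[W_t(A_t-\tau)]=g(c),\qquad \mathbb E_c[(1-W_t)(A_t-\tau)]=P_c-\tau-g(c).$$

**Proof.** For every $\lambda\in[0,1]$,
$$\mathbb E_c[W_1(A_1-\tau)]=\mathbb E_c[W_1(\xi-\lambda)]-(\tau-\lambda)c\le G(c,\lambda),$$
with equality at $\lambda=\lambda_c$. This proves the first identity. Subtracting it from $\mathbb E_c[A_t-\tau]=P_c-\tau$ proves the second. ∎

**Proof of Proposition 5.** We first show that $P_{c^*}<\tau$. This is immediate if $b<\tau$. If $b\ge\tau$, put
$$c_0:=\frac{b-a}{\tau+b-2a}\ge\frac12,\qquad\text{so that}\qquad(1-c_0)(b-a)=c_0(\tau-a).$$
We use $\psi_\lambda(\pi)\ge(\pi-\lambda)^+$. For $\lambda\le a$, it gives $G(c_0,\lambda)\ge(1-c_0)(a-\lambda)\ge0$. For $a\le\lambda\le\tau$, it gives
$$G(c_0,\lambda)\ge(1-c_0)(b-\lambda)-c_0(\tau-\lambda)=(2c_0-1)(\lambda-a)\ge0.$$
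Therefore $c^*\ge c_0$, and
$$P_{c^*}\le P_{c_0}=\frac{\tau b-a^2}{\tau+b-2a}=\tau-\frac{(\tau-a)^2}{\tau+b-2a}<\tau.\tag{9}$$

In the obedient process of $\sigma_{c^*}$, recklessness is thus optimal for non-V2V drivers. By (7) and Lemma 7, care is optimal after a warning and recklessness is optimal after silence. The process is an equilibrium, and Lemma 6 shows that no equilibrium does better. ∎

### 4.2 Eliminating the Other Equilibria

**Proposition 8.** *Under (4), for every $\varepsilon>0$ there is a finite policy all of whose equilibria satisfy $P\le P^*+\varepsilon$.*

The policy uses a standby mode to produce one message that must be obeyed. That message starts a numbered run of a cutoff policy, along which obedience propagates. A test stops the run if accidents appear too frequent.

**Parameters of a run.** By (4), the event $\{W_0=0,O_1=1\}$ has posterior $\xi>\tau$, and this is the largest value of $\xi$. For small $c>0$ the event has probability greater than $c$. Then $\sigma_c$ warns only when $\xi>\tau$, so $g(c)>0$. By concavity and (7), $c^*>0$ and $g>0$ on $(0,c^*)$. Fix $c\in(0,c^*)$ and $\theta$ with
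$$P_c<\theta<\min\{\tau,P^*+\varepsilon/2\}.$$
Put $\gamma:=g(c)/2\in(0,\frac12]$. Lemma 7 gives
$$\mathbb E_c[W_j(A_j-\tau)]=2\gamma,\qquad\mathbb E_c[(1-W_j)(A_j-\tau)]<-2\gamma.\tag{10}$$

Define the score
$$Y_t:=\frac{O_t-\varphi}{q-\varphi}-\theta.$$
It is at most $B:=1/(q-\varphi)$. Under any behavior,
$$\mathbb E[Y_t\mid\mathcal F_{t-1}]=\mathbb E[A_t-\theta\mid\mathcal F_{t-1}].\tag{11}$$

The policy $\sigma_c$ warns with positive probability on $\{W_0=0,O_1=1\}$, and $0<c<1$. The stationary two-state chain $(W_j)$ of the obedient process is therefore irreducible. By the ergodic theorem, $\frac1j\sum_{i=1}^jY_i\to P_c-\theta<0$ almost surely. We can thus fix $H\ge0$ with
$$\Pr\nolimits_c\Big(\sup_{j\ge1}\sum_{i=1}^jY_i>H\Big)\le\gamma.\tag{12}$$
Put $C:=1+H+B$.

**Parameters of standby.** By (4), the inequality $rq\pi>\varphi(1-\pi)$ holds at both $\pi=b$ and $\pi=\tau$. Choose $\delta\in(0,\tau-a)$ so small that it also holds at
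$$\underline P:=(1-\delta)\min\{b,\tau\}>0.$$
Set
$$\kappa:=1+\frac{(q-\varphi)\delta}{2},\qquad\overline P:=\max\Big\{\frac1{1+r\kappa},\ a+\delta\Big\}<\tau.$$
Choose $\rho\in(0,\delta/2]$ with $\overline P+\rho C<\tau$. A positive integer $L$ will be chosen last.

**The policy.** There are three modes.

- *Standby.* If $O_t=1$, send ALARM with probability $\rho$. If $O_t=0$, send QUIET with probability $\delta$. In all other cases send CAUTION. Remain in standby unless ALARM was sent. After ALARM, go to a run with probability $c$ and to a pause otherwise.
- *Pause.* Send PAUSE for one period, and then go to a run.
- *Run.* Set $W_0=1$ if the preceding message was ALARM, and $W_0=0$ if it was PAUSE. In the $j$th period of the run, generate $W_j$ by $\sigma_c$ and send $(j,W_j)$. Return to standby after period $T$, the first $j$ at which the run's total score exceeds $H$ or $j=L$.

This policy is finite, because the total score is determined by $j$ and the number of positive outputs. The mode of period $t$ is $\mathcal F_{t-1}$-measurable, and every message identifies its mode.

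Fix any equilibrium. Let $s$ be the probability of standby. It is positive, since the system is never out of standby for more than $L+1$ consecutive periods. Let $P_{\rm sb}$ be the accident probability conditional on standby, and let $f\le\rho s$ be the probability of ALARM.

Runs start with frequency $f$, and the total score of a run never exceeds $H+B$. Summing over positions within a run, and using stationarity and (11), gives
$$\mathbb E[(A_t-\theta)\mathbf 1_{\{\text{run}\}}]=\mathbb E[Y_t\mathbf 1_{\{\text{run}\}}]\le f(H+B).$$
Pauses have probability at most $f$. Therefore
$$P\le(1-s)\theta+sP_{\rm sb}+fC.\tag{13}$$

The first lemma pins down the behavior of non-V2V drivers and the response to ALARM.

**Lemma 9.** *In every equilibrium, $x_{\rm n}=1-y$, all V2V drivers are careful after ALARM, and $f\ge\rho q\underline P\,s>0$.*

**Proof.** CAUTION has probability at least $(1-\delta)s$ and is always followed by standby. By stationarity,
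$$\Pr(M_{t-1}=\text{CAUTION}\mid\text{standby at }t)\ge1-\delta.\tag{14}$$
Within standby, the likelihood ratio of CAUTION in favor of an accident is
$$\frac{1-\delta+q(\delta-\rho)}{1-\delta+\varphi(\delta-\rho)}\ge\kappa.$$
If $P_{\rm sb}>1/(1+r\kappa)$, the belief after CAUTION exceeds $\tau$. V2V drivers are then careful after CAUTION, so the next risk is at most $a$, whatever $x_{\rm n}$ is. By (14), $P_{\rm sb}\le a+\delta$. Hence $P_{\rm sb}\le\overline P$ in all cases, and (13) yields
$$P\le(1-s)\theta+s(\overline P+\rho C)<\tau.$$
It follows that $x_{\rm n}=1-y$.

We now bound $P_{\rm sb}$ from below. If the belief after CAUTION is at least $\tau$, then $P_{\rm sb}\ge(1-\delta)\tau$. Otherwise everyone is reckless after CAUTION, and (14) gives $P_{\rm sb}\ge(1-\delta)b$. Thus $P_{\rm sb}\ge\underline P$, and $f\ge\rho q\underline P\,s$.

By the choice of $\delta$, we also have $rqP_{\rm sb}>\varphi(1-P_{\rm sb})$. This says that the belief after ALARM exceeds $\tau$. ∎

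The second lemma carries obedience through a run.

**Lemma 10.** *In every equilibrium and for each $1\le j\le L$, V2V drivers are careful after $(j,1)$ and reckless after $(j,0)$.*

**Proof.** By Lemma 9, the risk following ALARM is $a$. PAUSE always follows ALARM and does not depend on the current output. The belief after PAUSE is therefore $a<\tau$, so everyone is reckless and the following risk is $b$.

Conditional on the start of a run, $W_0$ is thus Bernoulli with mean $c$, and the first risk is $a$ if $W_0=1$ and $b$ if $W_0=0$. This is the initial law of the obedient process.

Suppose the claim holds for all indices below $j$. Up to and including its $j$th message, a run then has the law of the obedient process stopped at $T$. Hence, for $w\in\{0,1\}$,
$$\mathbb E\big[\mathbf 1_{\{M_t=(j,w)\}}(A_t-\tau)\big]=f\,\mathbb E_c\big[\mathbf 1_{\{T\ge j\}}\mathbf 1_{\{W_j=w\}}(A_j-\tau)\big].$$
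By (12), deleting $\mathbf 1_{\{T\ge j\}}$ changes the last expectation by at most $\gamma$. By (10), the left side is at least $f\gamma>0$ for $w=1$ and at most $-f\gamma<0$ for $w=0$. Both messages must be obeyed, which completes the induction. ∎

**Proof of Proposition 8.** By Lemma 10 and (12), the mean length of a run is at least $(1-\gamma)L\ge L/2$. The probability of being in a run is $f$ times this mean, so $f\le2/L$. Lemma 9 and (13) now give
$$P\le\theta+s+fC\le\theta+\frac2L\Big(\frac1{\rho q\underline P}+C\Big).$$
The constants depend neither on $L$ nor on the equilibrium. For large $L$, the right side is at most $P^*+\varepsilon$. ∎

### 4.3 Proofs of Main Theorems

**Proof of Theorem 1.** Suppose $a\ge\tau$. If $P<\tau$, then $x_{\rm n}=1-y$ and $P\ge a\ge\tau$, a contradiction. Hence $P\ge\max\{\tau,p(0)\}=P^0$, and a constant message is optimal. If $a=b<\tau$, every equilibrium has $x_{\rm n}=1-y$ and $P=b$. Proposition 5 covers the remaining case of (1).

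For monotonicity, raise adoption so that $a$ falls to $a'$ and $q$ rises to $q'$. There is nothing to prove if $a\ge\tau$ or $a=b$, because the original optimum is then $P^0$. If $q'>q$, the new detector can simulate the old one: keep its output with probability $(q-\varphi)/(q'-\varphi)$, and otherwise replace it by an independent Bernoulli variable of mean $\varphi$. We may therefore assume $q'=q$.

Put $c'=c^*(b-a)/(b-a')\le c^*$, so that $c'a'+(1-c')b=P_{c^*}$. For $\lambda<\tau$, convexity gives
$$c'\psi_\lambda(a')+(1-c')\psi_\lambda(b)\ge c^*\psi_\lambda(a)+(1-c^*)\psi_\lambda(b)\ge(\tau-\lambda)c'.$$
By (7), applied at the higher adoption level, the new optimum is at most $P_{c^*}$.

Finally, let $\varphi=0$ and $a<\tau\le b$. Every posterior from a prior $\pi\ge a$ is at least $m$, so $\psi_m(\pi)=\pi-m$. Taking $\lambda=m$ in (1) gives
$$c^*\le c_1:=\frac{b-m}{\tau+b-a-m}.$$
The number in (3) lies in $[0,1]$ and equals $(\tau-a)/[(b-m)(1-qa)]$. When the stated rule is obeyed, silence follows a warning with probability $(\tau-a)/(b-m)$, and a warning always follows silence. The stationary warning frequency is therefore $c_1$.

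The belief after silence is $m<\tau$. Since $P_{c_1}=c_1\tau+(1-c_1)m$, the belief after a warning is $\tau$, and $P_{c_1}<\tau$. Obedience is thus an equilibrium, and it is optimal because $c^*\le c_1$. Expanding $P_{c_1}$ gives (2). ∎

**Proof of Theorem 2.** A perfect detector can simulate any detector, and any detector can simulate a blind one. This gives the first two inequalities. If $a\ge\tau$, all three optima equal $P^0>0$. If $a<\tau$, formula (2) with $q=0$ and $q=1$ gives
$$P^*_{\rm blind}=\frac{\tau b-a^2}{\tau+b-2a},\qquad P^*_{\rm perf}=\frac{\tau b}{\tau+b-a}.$$
Put $u=a$, $v=\tau-a$ and $w=b-a$. Then
$$\frac{P^*_{\rm blind}}{P^*_{\rm perf}}-1=\frac{a(\tau-a)(b-a)}{\tau b(\tau+b-2a)}=\frac{uvw}{(u+v)(u+w)(v+w)}\le\frac18,$$
by the arithmetic–geometric mean inequality applied to each factor of the denominator. Equality holds exactly when $u=v=w$, that is, when $b=\tau=2a$.

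Now let $a<\tau$ and $\varphi=0$. If $P^{\rm LBP}=\tau$, then (9) gives $P^*_{\rm blind}<P^{\rm LBP}$. Otherwise $P^{\rm LBP}=P_c$ with $c=qP^{\rm LBP}<\frac12\le c_0$. Since $P^*_{\rm blind}=P_{c_0}$, the same conclusion follows.

Consider an equilibrium of a memoryless policy with $P<\tau$, and define $z_t$ and $c$ as in Lemma 6. The message depends only on $O_t$ and fresh randomness, so $\zeta_t\ge P(1-q)/(1-qP)\ge(1-q)P$. Therefore
$$P=\mathbb E[z_t\zeta_t]+\mathbb E[(1-z_t)\zeta_t]\ge c\tau+(1-c)(1-q)P.$$
Equivalently, $c(\tau-P)\le(1-c)qP$. Multiplying by $b-a$ and using $b\ge\tau$ gives
$$(\tau-P)^2\le(b-P)(\tau-P)\le qP(P-a)\le qP^2.$$
Hence $P\ge\tau/(1+\sqrt q)$. ∎

**Proof of Theorem 3.** We always have $P^*\le P^{\rm g}\le P^0$. Suppose (4) holds. If $a\ge\tau$ or $a=b$, then $P^*=P^0$. Otherwise Proposition 8 gives $P^{\rm g}=P^*$.

Note that $b\ge\tau$ and $q>\varphi$ imply (4), since then $rqb>r\varphi b\ge\varphi(1-b)$. Together with Theorem 2 and $P^*_{\rm perf}>0$, this proves the final assertion.

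Suppose (4) fails. Fix any finite policy, and let drivers ignore messages and play an equilibrium profile of the constant-message policy. The resulting finite chain has a stationary distribution, and $P=P^0$.

- If $q=\varphi$, then $\xi_t=P^0$. By (6), $\zeta_t=P^0$, so the profile is still an equilibrium.
- If $q>\varphi$, then $b<\tau$ and everyone is reckless. The failure of (4) gives $\xi_t\le\tau$. Hence $\zeta_t\le\tau$, and the profile is again an equilibrium.

In both cases $P^{\rm g}=P^0$. ∎

**Proof of Theorem 4.** Here $\zeta_t$ denotes the belief given the log. Let $\varphi=0$ and $a<\tau\le b$, and consider an equilibrium with $P<\tau$. Then $x_{\rm n}=1-y$ and $\pi_t\ge a$. Thus $\xi_t\ge m$, and (6) gives $\zeta_t\ge m$.

Let $U_t=\{\zeta_t<\tau\}$ and $\ell=\Pr(U_t)$. On $U_{t-1}$ we have $\pi_t=b$, so $P\ge a+\ell(b-a)$. The event $U_{t-1}$ is determined by the log, so $\mathbb E[(\tau-\zeta_t)\mathbf 1_{U_{t-1}}]=\ell(\tau-b)$. Consequently,
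$$0<\tau-P\le\ell(\tau-b)+\mathbb E(\tau-\zeta_t)^+\le\ell(2\tau-b-m).$$
The last factor must be positive. Substituting $\ell\le(P-a)/(b-a)$ and rearranging shows that $P$ is at least the fraction in (5).

A constant message attains $\tau$. If the fraction is smaller, use the rule of Theorem 1 with $b$ replaced by $\tau$ in (3). Under obedience, silence follows a warning with probability $(\tau-a)/(\tau-m)$. The belief is $b\ge\tau$ at a warning that follows silence, $\tau$ at a warning that follows a warning, and $m<\tau$ at silence. The warning frequency is $(\tau-m)/(2\tau-a-m)$, so the accident probability is the fraction in (5). Obedience is an equilibrium, which proves (5).

For the ratio, both values equal $P^0$ if $a\ge\tau$. Otherwise measure probabilities in units of $\tau$, so that $a<1\le b$. Then
$$P^{\log}_{\rm blind}=\min\Big\{1,\frac{a+b}2\Big\},\qquad P^{\log}_{\rm perf}=\min\{1,V\},\qquad V:=\frac{a+b(1-a)}{2-a}.$$
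It suffices to bound $\min\{1,(a+b)/2\}/V$. For fixed $a$, the ratio $(a+b)/V$ is weakly increasing in $b$, while $1/V$ is decreasing. The maximum is therefore attained at $a+b=2$. There
$$V=b+\frac2b-2\ge2\sqrt2-2,$$
which gives the bound $(1+\sqrt2)/2$. In the original units, equality holds for $b=\sqrt2\,\tau$ and $a=(2-\sqrt2)\tau$. ∎

## 5. Discussion

LBP find that displaying detected accidents helps only in sufficiently mild environments. Memory works where the risk is high. Whenever $p(1-y)<\tau\le p(1)$, the best equilibrium of a blind system is strictly safer than their optimum with a perfect detector. The gain involves no deception, since drivers know the policy and hold correct beliefs. Under the explicit rule of Theorem 1, warned drivers are indifferent, so every driver's expected cost is $rP^*$. This is below the cost $r\tau$ without warnings.

The risky-road assumption cannot be dropped from Theorem 2. If $b<\tau$, formula (1) gives $P^*_{\rm blind}=b$ and $P^*_{\rm perf}=\tau b/(\tau+b-a)$. For $b>0$ their ratio is $1+(b-a)/\tau$, which can approach $2$.

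When $p$ is concave, as in LBP's example, sending different messages to different drivers cannot improve on $P^*$. To see this, let $z_t$ in Lemma 6 be the careful fraction of V2V drivers. Averaging their best-response conditions gives $\mathbb E[z_t(A_t-\tau)]\ge0$. Concavity gives $p(1-yz_t)\ge b-(b-a)z_t$, so $\mathbb Ez_t\ge c$, and (8) still holds.

The results assume a common cost $r$ and a risk that depends only on the preceding cohort. The policy of Theorem 3 also uses more than one bit, and our construction may require many states when the detector is weak.

## 6. Conclusion

The corrected V2V model makes a system's past warnings informative about present risk. On risky roads with identical drivers who see only the current broadcast, one remembered bit replaces perfect detection up to a sharp factor of $9/8$ in the best equilibrium. With finite memory and any informative detector, this factor holds in every equilibrium up to an arbitrarily small error. Two questions remain open: how much memory the guarantee requires, and what private messages can add when $p$ is not concave.
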